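# On Finding Asymptotically Minimum Loop Cutsets in Slightly Supercritical Random Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum size loop cutsets in the random belief networks of [Stillman, 1990], where each pair of $n$ ordered nodes is joined with probability $c/n$. We prove that there is a constant $c_0>1$ such that, for each fixed $1<c<c_0$, a randomized polynomial time algorithm finds a loop cutset within a factor $1+o(1)$ of optimal with high probability. In this range the optimum divided by $n$ has a positive limit, asymptotic to $(c-1)^3/3$ as $c\downarrow1$. We do not compute $c_0$. We also show that both heuristics tested by Stillman use linearly many unnecessary nodes for every fixed $c>1$. The older one, with random tie-breaking, loses a factor of at least $17/16$ in the limit $c\downarrow1$.

## 1 Introduction

### 1.1 Background and Motivation

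A *loop* in a belief network is a cycle of its underlying undirected graph. A set of nodes is a *loop cutset* if every loop contains an arc leaving one of its members. The method of conditioning [Pearl, 1988] runs once for each instantiation of the cutset. We consider variables with equally many values, so the aim is to minimize the size of the cutset. We write $\mathrm{opt}(D)$ for the minimum in a network $D$.

Stillman [1990] compared the greedy heuristic $A_1$ of [Suermondt and Cooper, 1988] with his refinement $A_2$. After showing that both fail badly in the worst case, he measured them against the optimum on small random networks. Behind those experiments lies the question we address: can an efficient algorithm come arbitrarily close to optimal on a large random network with many loops?

We use his generator. The nodes are ordered, and each forward arc is present independently with probability $c/n$. A giant component with linearly many independent loops appears when $c>1$. Throughout, $c$ is fixed as $n\to\infty$, and "w.h.p." means with probability tending to 1.

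### 1.2 Earlier Work

In the worst case, a factor of 4 was obtained in [Bar-Yehuda et al., 1998] and a factor of 2 in [Becker and Geiger, 1996]. The problem contains Vertex Cover, so a smaller constant is Unique-Games-hard [Khot and Regev, 2008].

Average-case work has concerned the undirected Feedback Vertex Set problem. Its optimum is known asymptotically for random cubic graphs [Bau et al., 2002] and random 4-regular graphs [Lichev and Mitsche, 2020]. For Erdős–Rényi graphs, [Zhou, 2013] and [Braunstein et al., 2016] give message passing heuristics and nonrigorous predictions, the latter including an expansion near $c=1$. We know of no published algorithm that is provably asymptotically optimal for loop cutsets at any fixed $c>1$.

Several of our ingredients come from elsewhere. Allowing one cycle per component is Zhou's relaxation, and Braunstein et al. use min-sum messages with perturbed costs. Our matching step is a simple relative of the matroid parity algorithm of [Ueno et al., 1988]. We prove optimality on a limit tree, as in [Aldous and Steele, 2004] and [Gamarnik et al., 2006]. The vanishing penalty in Section 3.4 follows the treatment of matchings in [Bordenave et al., 2013].

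### 1.3 The Effect of Arc Directions

A node cannot cut a loop that enters it through two parents. When $c$ is near 1, nearly all branching points of loops have degree three, and half of these have at least two parents. Half is exactly the site percolation threshold of the cubic tree. The restricted nodes therefore form nearly critical clusters, through which one decision can influence distant ones. Controlling this influence is the main task of the proof.

### 1.4 Results to be Presented

Section 2 describes an algorithm $A_3$, which decides the nodes of high degree by message passing and the rest by maximum matching. Section 3 proves that it is asymptotically optimal for $1<c<c_0$. Section 4 gives the lower bounds for $A_1$ and $A_2$.

## 2 A Loop Cutset Algorithm

### 2.1 An Assignment Problem

Let $G$ be the undirected graph of $D$. Its *core* is what remains after repeatedly deleting nodes of degree at most 1. The *kernel* $K$ consists of the $N$ core nodes of degree at least 3. Its edges are the core paths that join them through nodes of degree 2. An end of a kernel edge is *inward* if its arc points into the kernel node, and *outward* otherwise.

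An *assignment* gives each kernel edge to one of its two ends, and the node at that end *takes* it. A node taking $p$ inward and $k$ outward ends has two options:

- it may be *kept*, at cost $(p+k-1)_+$;
- it may be *cut*, at cost $1+(p-1)_+$.

Let $\omega$ be the least total cost.

**Lemma 1** *We have $\omega\le\mathrm{opt}(D)$. W.h.p., every assignment of cost $a$ yields, in polynomial time, a loop cutset of size at most $a+o(n)$.*

**Proof:** Given a set $C$, call a kernel edge *broken* if its path contains an arc leaving a member of $C$. If $C$ is a loop cutset, the unbroken edges form a forest. Assign them so that each node takes at most one. Cut the kernel nodes of $C$, and give each edge with an outward end at such a node to such an end. Every remaining edge has an interior node in $C$, and assigning it arbitrarily costs at most 1. Thus $\omega\le|C|$.

Conversely, put the cut nodes in $C$. At each node, break all but one of the unbroken edges it takes, by adding the tail of one arc from each. This uses at most $a$ nodes. Each node now takes at most one unbroken edge, so the surviving loops are disjoint, and one more node suffices for each. There are $o(n)$ of them w.h.p., because the expected number of loops of any fixed length is bounded. □

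A kernel node of degree 3 is a *junction* if it has at least two inward ends, and a *switch* otherwise. For taking $0,1,2,3$ edges, a junction pays $0,0,1,2$ and a switch pays $0,0,1,1$. For these nodes we use these costs and forget the options. All other kernel nodes are *large*.

### 2.2 Messages

We perturb the costs independently, using a parameter $\delta>0$. Each junction becomes a *seed* with probability $\delta$. A seed pays 1 for every edge it takes, and is no longer called a junction. Each large node draws $w$ uniformly from $(1-\delta,1)$, and its cut cost becomes $w+(p-1)_+$. W.h.p. this changes the cost of every assignment by at most $2\delta N$.

Suppose $v$ receives a value $x_i\in[0,1]$ at each end. A *choice* $X$ specifies the ends taken by $v$ and, if $v$ is large, its option. Put
$$\Phi_v(X)=\text{cost of }X+\sum_{i\notin X}x_i .$$
The message sent through end $e$ is
$$F_e(x)=\min_{X\ni e}\Phi_v(X)-\min_{X\not\ni e}\Phi_v(X)+x_e. \tag{1}$$
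It lies in $[0,1]$ and depends only on the values at the other ends, its *inputs*.

For a list $x$, with the convention $\max\emptyset=0$, define
$$R(x)=\sum_i x_i-\max x,\qquad S_w(x)=\max\{0,\min\{\max x,\;w-R(x)\}\}.$$
The best value of $\Phi_v$ at a large node is $R(x)$ if it is kept and $w+R(x_{\rm in})$ if it is cut. Evaluating (1) gives the following table, where $x_{\rm in}$ and $x_{\rm out}$ list the inward and outward inputs.

| Sender | Message |
|---|---|
| seed | $1$ |
| junction | $\max(x_1,x_2)$ |
| switch | $S_1(x_1,x_2)$ |
| large, $e$ inward | $\max(x_{\rm in},S_w(x_{\rm out}))$ |
| large, $e$ outward | $S_w(\max x_{\rm in},x_{\rm out})$ |

In particular, a switch sends $1/2$ exactly when one of its inputs is $1/2$.

### 2.3 The Algorithm $A_3$

**Step 1** Form the kernel and perturb its costs.

**Step 2** Start all messages at $1/2$ and update them simultaneously for $T$ rounds. Fix at each large node the option that minimizes $\Phi_v$.

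**Step 3** Restore the original costs, and find an optimal assignment subject to these options.

**Step 4** Convert the assignment to a loop cutset by Lemma 1.

The algorithm tries all integer values of $T$ and $1/\delta$ up to $\ln n$ and returns the smallest cutset found.

Step 3 is a matching problem. Remove the edges with an outward end at a cut large node, since these can be taken for free. Form a graph whose vertices are the kernel nodes and the remaining kernel edges. Join each node to its incident edges, and join two edges if they meet at a switch. Compared with paying 1 per edge, a node saves 1 on its first edge, and a switch can save 1 on a further pair. The minimum cost is therefore the number of cut large nodes, plus the number of remaining edges, minus the size of a maximum matching.

## 3 Performance of the New Algorithm

**Theorem 1** *There is a constant $c_0>1$ such that, for every fixed $1<c<c_0$, algorithm $A_3$ returns w.h.p. a loop cutset of size $(1+o(1))\,\mathrm{opt}(D)$. In this range $\mathrm{opt}(D)/n$ converges in probability to a constant $\lambda(c)>0$, and $\lambda(c)\sim(c-1)^3/3$ as $c\downarrow1$.*

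We first show that the messages converge. We then relax the problem on edges that carry $1/2$ in both directions, and show that the messages describe its optimal solutions. Finally, we undo the relaxation at negligible cost.

### 3.1 The Limit Tree

Generate the order by giving the nodes independent uniform positions in $[0,1]$. The graph $G$ converges locally to the Poisson$(c)$ branching tree. The number of infinite branches at its root is Poisson$(\mu)$, where $\mu=c(1-e^{-\mu})>0$ and $\mu\sim2(c-1)$ as $c\downarrow 1$.

The core of $G$ has limiting density $P(\mathrm{Poisson}(\mu)\ge2)$ [Pittel, 1990], as does the core of the tree. Hence boundedly many rounds of pruning identify the core up to an arbitrarily small fraction of errors. It follows that $K$ converges locally to the kernel $\mathcal K$ of the tree, and
$$N/n\to P(\mathrm{Poisson}(\mu)\ge3)\sim\tfrac43(c-1)^3. \tag{2}$$
The root of $\mathcal K$ has Poisson$(\mu)$ degree, conditioned to be at least 3. Every other core node has a Poisson$(\mu)$ number of further neighbors, conditioned to be at least 1.

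We use three standard consequences.

- A sum over ends has the same expectation in $\mathcal K$ whether counted by nodes or by edges.
- Any $o(N)$ nodes of $K$ have $o(N)$ ends.
- Measurable discrete labels on $\mathcal K$ can be *transferred* to $K$ with the same limiting neighborhood frequencies. To do so, approximate the labels by functions of bounded neighborhoods and let the radius grow slowly.

For a directed edge $u\to v$ of $\mathcal K$, its *branch* is the part of $\mathcal K$ on the side of $u$, with end directions and perturbed costs. Let $v'$ be the core neighbor of $v$ on this edge. The *type* of the edge consists of the position of $v'$ and the direction of the arc between $v$ and $v'$. Its *local data* are the ends and costs of $u$ and the types of its $d=\deg(u)-1$ inputs. Given the local data, the input branches are independent, with laws determined by their types.

**Lemma 2** *Given a small $\tau>0$, the following hold for all sufficiently small $c-1$ and $\delta$.*

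*(a) For every type, the local data are within total variation distance $\tau$ of one fixed law, under which $u$ is a junction or a switch with probability $1/2$ each. Also $E[d^2;\,u\text{ large}]\le\tau$, and $u$ is a seed with probability between $\delta/3$ and $\delta$.*

*(b) Let $P_*$ be the branch law generated by this fixed law. Up to total variation $\tau$, the root is equally likely to be a junction or a switch and has three independent $P_*$-branches, and a typical edge has two independent $P_*$-branches. Large roots contribute at most $\tau$ to the mean degree.*

*(c) The branch laws of all types form a totally bounded set in total variation.*

**Proof:** With probability $1-O(\mu)$, the path has at least three arcs and $u$ has degree 3. The positions of $u$ and its neighbors are then independent of the type and of the opposite branch. The node $u$ is a switch when it is first or second among these four positions, which has probability $1/2$. Together with Poisson tails this proves (a) and (b). Moving the position of $v'$ by $a$ changes some arc direction in the branch with probability $O(a)$, which proves (c). □

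From now on $\tau$ is a sufficiently small absolute constant, and all implied constants are absolute.

### 3.2 Rigidity of the Messages

An *interval rule* gives each directed edge an interval $I=[I^-,I^+]\subseteq[0,1]$ that is a measurable function of its branch. Let $F(I)$ be the interval of possible messages when the inputs range over their intervals.

A *threshold* divides the real line into a lower and an upper half-line. It is *high* if $1/2$ is in the lower part, and *low* otherwise. An interval *straddles* it if it meets both parts. Let $W_+$ and $W_-$ be the suprema, over all types and all high or low thresholds respectively, of the probability that $I$ straddles. Put $W=\max(W_+,W_-)$.

**Lemma 3** *There is an absolute constant $\eta>0$ with the following property. If, for every type, $P(I\ne\{1/2\})\le\eta$ and $P(I\not\subseteq F(I))\le\varepsilon$, then $W=O(\varepsilon/\delta^2)$. In particular, if $\varepsilon=0$ then $I$ is almost surely a point.*

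**Proof:** We may assume $\varepsilon\le\delta/12$. By taking limits, it suffices to consider the thresholds $\{x>\theta\}$ for $1/2\le\theta<1$ and $\{x<\theta\}$ for $\theta\le1/2$. We begin with two observations.

First, whether a message exceeds a threshold is determined by at most three monotone tests of its inputs, each on a maximum or on $R$. Move the inputs from their lower to their upper endpoints one at a time. A test changes only when the moving input straddles a threshold determined by the other inputs. By independence,
$$P(F(I)\text{ straddles}\mid\text{local data})\le3dW. \tag{3}$$

Second, suppose an event has conditional probability at most $3dB+g$ given the local data, where $g\ge0$ and $Eg\le\gamma$ for every type. Truncating at $3dB$ and using Lemma 2(a) shows that
$$\text{its probabilities under two types differ by at most }O(\tau B)+\gamma. \tag{4}$$

*Low thresholds.* A junction sends less than $\theta$ when both inputs are less than $\theta$. A switch does so when both are less than $\theta$ or both exceed $1-\theta$. In either case, straddling requires that one input straddle and the other differ from $\{1/2\}$. Using (3) for large nodes,
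$$W_-\le4\eta W+3\tau W+\varepsilon. \tag{5}$$

*High thresholds.* Fix $\theta\in[1/2,1)$. Regard $h^\pm=P(I^\pm>\theta)$ as functions of the type. The seeds give $h^-\ge\delta/4$. Put
$$q=\sup h^+,\qquad \rho=\sup(h^+/h^-)\le4/\delta.$$
Only a seed can send more than its largest input. Thus (4) gives $q\le\inf h^++O(\tau q)+\delta+\varepsilon$, and so
$$q\le12\inf h^+. \tag{6}$$

We claim that, conditionally on the local data,
$$P(F(I)^+>\theta)\le\rho\,P(F(I)^->\theta)+d^2qW_-. \tag{7}$$
For a seed this is immediate. A maximum of independent inputs preserves the ratio bound $\rho$, since
$$\sum_i h_i^+\prod_{j<i}(1-h_j^+)\le\rho\sum_i h_i^-\prod_{j<i}(1-h_j^-),$$
and it does not enlarge an additive error in one input.

Next, $S_w(x)>\theta$ holds exactly when some $i$ has $x_i>\theta$ and $\sum_{j\ne i}x_j<w-\theta$. These events are disjoint, because $w-\theta\le1/2\le\theta$. For this gate the two probabilities in (7) are therefore at most and at least, respectively,
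$$\sum_i h_i^+P\Big(\sum_{j\ne i}I_j^-<w-\theta\Big)\quad\text{and}\quad\sum_i h_i^-P\Big(\sum_{j\ne i}I_j^+<w-\theta\Big).$$
Moving one input at a time shows that the corresponding inner probabilities differ by at most $dW_-$, since only low thresholds occur. Composing the two gates as in the table proves (7).

At a junction there is a strict gain:
$$\begin{aligned}P(F(I)^+>\theta)-P(F(I)^->\theta)&=(h_1^+-h_1^-)(1-h_2^-)+(h_2^+-h_2^-)(1-h_1^+)\\&\le(\rho-1)\big[P(F(I)^->\theta)-h_1^+h_2^-\big].\end{aligned}$$
Junctions have probability at least $1/3$. Averaging, we obtain for every type
$$h^+\le\rho h^-+(1+\rho)\varepsilon+5qW_--\tfrac13(\rho-1)\inf h^+\inf h^-.$$
Take types for which $h^+/h^-$ approaches $\rho$, and use (6). This gives
$$\inf(h^+-h^-)\le(\rho-1)\inf h^-\le180W_-+O(\varepsilon/\delta^2).$$
By (3) and (4), the supremum of $h^+-h^-$ exceeds its infimum by at most $O(\tau W)+\varepsilon$. Combining this with (5),
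$$W\le O(\eta+\tau)W+O(\varepsilon/\delta^2).$$
The lemma follows when $\eta$ and $\tau$ are small. □

### 3.3 Convergence and a Relaxed Problem

**Lemma 4** *On $\mathcal K$, the messages of Step 2 converge almost surely to messages $m$ with $m=F(m)$. Moreover, $P(m\ne1/2)\to0$ as $\tau\to0$, uniformly over types.*

**Proof:** Put $J_0=\{1/2\}$, and let $J_{t+1}$ be the smallest interval containing $1/2$ and $F(J_t)$. These intervals increase. Put $q=2\sqrt\tau\le1/8$. We claim that, for every type,
$$P(J_t^+>1/2)\le q,\qquad P(J_t^-<1/2)\le2q^2.$$
A switch exceeds $1/2$ only if one input is above $1/2$ and the other below. It falls below $1/2$ only if both inputs are strictly on the same side. By induction, the two probabilities at time $t+1$ are at most
$$\tfrac12(2q-q^2)+2q^3+\tau\le q\quad\text{and}\quad4q^4+\tfrac12q^2+\tau\le2q^2.$$

Let $J$ be the closure of $\bigcup_tJ_t$. Then $F(J)\subseteq J$, so $F^t(J)$ decreases to an interval rule $I=F(I)$ with $P(I\neq\{1/2\})\le2q$. By Lemma 3, $I$ is a point. The message at time $t$ lies in $F^t(J)$, and so converges to that point. □

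Call an edge *tight* if $m=1/2$ in both directions. Call a choice at $v$ *good* if it minimizes $\Phi_v$ for the incoming messages $m$. We transfer both notions to $K$.

The *relaxed problem* uses the perturbed costs, but the two ends of a tight edge decide separately whether to take it. An end that declines pays $1/2$, and we subtract $1/2$ for each tight edge. Genuine assignments retain their costs. Hence the relaxed optimum is at most the perturbed optimum $\omega_\delta$.

**Lemma 5** *W.h.p., in every optimal solution of the relaxed problem, all but $o(N)$ nodes make good choices.*

**Proof:** Call a directed edge an *anchor* if its sender is a switch whose inputs both have $m=1/2$. Both input edges of an anchor are tight. Put $I_0=[0,1]$. Let $I_{t+1}=\{1/2\}$ on anchors and $I_{t+1}=F(I_t)$ elsewhere. These intervals contain $m$ and decrease to an interval rule $I\subseteq F(I)$.

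Explore a branch backward through junctions. If the exploration is finite and stops only at anchors, then $I=\{1/2\}$. A branching process with zero or two children, equally likely, dies out. Choose a depth $k$ that it reaches with probability less than $\eta/2$. By Lemmas 2 and 4, if $\tau$ is small, then outside an event of probability $\eta/2$ the exploration follows this process to depth $k$ and stops only at anchors. Lemma 3 now gives $I=\{m\}$.

Take an optimal relaxed solution and a node $v$ whose neighborhood of radius $t+2$ is a tree with consistent transferred labels. Fix the solution outside this tree. Dynamic programming inside uses the value $1/2$ on tight edges and (1) elsewhere. By induction, the values reaching $v$ lie in $I_t$, and the choice at $v$ minimizes $\Phi_v$ for these values.

There are finitely many choices at $v$, and $I_t\to\{m\}$. So, with probability tending to 1 as $t\to\infty$, the neighborhood forces a good choice whatever the solution does outside it. □

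### 3.4 Assigning the Tight Edges

The two options of a large node almost surely have different best values, because its weight $w$ is continuous and independent of the messages it receives. This remains true if one received message is replaced by $1/2$.

A *pattern* at a node specifies which tight ends it takes. At a junction or large node, a pattern is *admissible* if it takes exactly one. At a switch it is admissible if it takes an odd number, except that the number must be even when a non-tight end receives more than $1/2$.

**Lemma 6** *A node with a tight end has at least two. Replacing the pattern of a good choice by any admissible pattern gives a good choice.*

**Proof:** By (1), an end receiving $1/2$ is tight exactly when some good choice takes it and another does not. Seeds have no tight ends.

At a junction, tightness means that the largest received value is $1/2$ and is attained at least twice. The good choices take exactly one such end. Under its unique best option, a large node behaves in the same way on all its ends or on its inward ends, and takes the others for free.

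A switch with a tight end receives $1/2$ at two or three ends, and these are all tight. If there are three, the good choices are the odd subsets. If the third value is $x\ne1/2$, they are the odd subsets that contain the third end exactly when $x>1/2$. □

A tight edge is *defective* if both ends take it or neither does.

**Lemma 7** *W.h.p. there are admissible patterns on $K$ with only $o(N)$ defective edges.*

**Proof:** Fix $z\in(0,1)$. Choose admissible patterns at random, with probability proportional to $z$ raised to the number of defects. At the $o(N)$ nodes with inconsistent transferred labels, allow any pattern. It suffices to show that the limiting defect probability tends to zero with $z$.

*The defect probability.* For a directed edge $e$ of $\mathcal K$ with $m_e=1/2$, call an input *active* if it would be tight were the reverse message $1/2$. This depends only on the branch. When $e$ is tight, its active inputs are the other tight edges of the sender.

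On a tree, let $r_e$ be the odds, computed within the branch, against the sender taking $e$. Write $\tilde r=(r+z)/(1+zr)$. In terms of the active inputs,
$$r_e=\begin{cases}\sum_i\tilde r_i&\text{at a junction or large node},\\(\tilde r_1+\tilde r_2)/(1+\tilde r_1\tilde r_2)&\text{at a switch with two active inputs},\\\tilde r_1&\text{at a switch whose other input has }m<1/2,\\1/\tilde r_1&\text{at a switch whose other input has }m>1/2.\end{cases}$$

In logarithmic coordinates each of these four maps is 1-Lipschitz in the maximum norm. For the second, the partial derivatives have the form $a-b$ and $1-a-b$ with $a,b\in[0,1]$, so their absolute values sum to at most 1. The map $\ln r\mapsto\ln\tilde r$ is bounded and contracts by $(1-z)/(1+z)$.

The recursion thus has a unique solution and forgets its boundary conditions. It therefore gives the limiting marginals on $K$. For a tight edge with $r=r_{u\to v}$ and $r'=r_{v\to u}$, the outcomes
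$$\text{only }v\text{ takes it, only }u,\text{ both, neither}\quad\text{have weights}\quad r,\ r',\ z,\ zrr'. \tag{8}$$
At a node, an admissible pattern has weight equal to the product of the incoming $\tilde r$ over the ends taken.

*Signs.* Put $L=\ln(1/z)$. The interval $[0,L/2]$ contains unboundedly many disjoint windows of length $2\sqrt L$ as $z\to0$. By Lemma 2(c), we can choose one, with center $\theta$, that contains $|\ln r|$ with probability $o(1)$ uniformly over types. In the rest of this proof, $o(1)$ refers to $z\to0$.

Set $s=+1$ if $\ln r>\theta$ and $s=-1$ if $\ln r<-\theta$. Set $s=0$ otherwise, including when $m\neq1/2$. Passing from $r$ to $\tilde r$ truncates $\ln r$ to $[-L,L]$, up to $\ln 2$. The logarithm of a sum is within $\ln d$ of the largest logarithm. At a switch with two active inputs, $|\ln r_e|$ is within $\ln2$ of $\min_i|\ln\tilde r_i|$. Hence, with probability $1-o(1)$, the four cases of the recursion give
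$$s_e=\max_i s_i,\qquad s_e=-s_1s_2,\qquad s_e=s_1,\qquad s_e=-s_1. \tag{9}$$

*Most signs are zero.* Let $p_\pm=P_*(s=\pm1)$. By (9) and Lemmas 2 and 4, up to an error that vanishes as $z\to0$ and then $\tau\to0$,
$$p_+=p_+-\tfrac12p_+^2+p_+p_-,\qquad p_-=p_-^2+\tfrac12p_+^2.$$
The exact solutions are $(p_+,p_-)=(0,0)$, $(0,1)$ and $(2/3,1/3)$. We exclude the last two by double counting. Give each taken tight end a score equal to the sign it receives.

An edge with signs $s,s'$ has expected score at most $\max(s,s')+z$. Indeed, a higher score than $\max(s,s')$ occurs only if both ends take it and $s=s'=1$, or neither does and $s=s'=-1$. By (8), each has probability at most $z$.

A node of degree 3 chooses an admissible pattern of maximum score with probability $1-o(1)$. To see this, note that two admissible patterns differ at exactly two ends. If no incoming $|\ln r|$ lies in the window, the pattern of higher score has greater weight by a factor $e^{\Omega(\sqrt L)}$.

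Thus the mean maximum score of a node is at most $\frac32E\max(s,s')$, up to the same vanishing error. With independent signs, as in Lemma 2(b), the values are:

| $(p_+,p_-)$ | junction | switch | node average | $\frac32E\max(s,s')$ |
|---|---|---|---|---|
| $(0,1)$ | $-1$ | $-1$ | $-1$ | $-3/2$ |
| $(2/3,1/3)$ | $25/27$ | $41/27$ | $11/9$ | $7/6$ |

Both rows violate the inequality strictly. By compactness, if $\tau$ is below an absolute constant, then for all small $z$ we have $P(s\ne0)\le\eta/2$ for every type.

*Almost all signs are zero.* For $0<\alpha<1/2$, let $I$ be the interval between $m$ and $m+\alpha s$. Then $P(I\ne\{1/2\})\le\eta$, and always $m\in F(I)$.

Suppose $m_e=1/2$, and move each input from $m_i$ to $m_i+\alpha s_i$. If $\alpha$ is small enough for this branch, the message moves by $\alpha$ times the expression in (9). At a large node this holds because its best option does not change. Thus $I\subseteq F(I)$ whenever (9) holds and $\alpha$ is small enough. If $m_e\ne1/2$, then $I=\{m_e\}\subseteq F(I)$ automatically.

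By Lemma 2(c), we can let $\alpha\to0$ so that $P(I\not\subseteq F(I))=o(1)$ uniformly over types. If $s\ne0$, then $I$ straddles one of the two thresholds at $1/2$. Lemma 3 therefore gives $P(s\ne0)=o(1)$.

Finally, if both signs of a tight edge vanish, then $r,r'\in[z^{1/2},z^{-1/2}]$. By (8) its defect probability is at most $2\sqrt z$. □

### 3.5 Proof of Theorem 1

Choose $\tau$ small enough for the preceding lemmas, and then choose $c_0$ by Lemma 2. This choice works for all sufficiently small $\delta$. Fix such a $\delta$.

Take an optimal relaxed solution. By Lemma 5, all but $o(N)$ of its choices are good. Substitute the patterns of Lemma 7. By Lemma 6, good choices stay good and the relaxed cost changes by $o(N)$. Repair the defective edges at a further cost of $o(N)$. We obtain a genuine assignment $X$, of perturbed cost at most $\omega_\delta+o(N)$, in which all but $o(N)$ choices are good.

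By Lemma 4 and the absence of ties between options, Step 2 selects the options of $X$ except at a fraction of nodes that tends to zero as $T\to\infty$. A wrong option costs at most the degree of the node. So for a sufficiently large constant $T$, Step 3 finds an assignment of cost at most $\omega+5\delta N$ w.h.p. The algorithm tries arbitrarily small $\delta$. By Lemma 1, its output and $\mathrm{opt}(D)$ are therefore both $\omega+o(n)$.

It remains to find the value. The perturbed cost of $X$ equals $\sum_v\Phi_v(X)$ minus, for each edge, the message sent by the end that takes it. By (1), a good choice takes an end only if the message sent there is at most the message received. Approximating $m$ by finitely many rounds and using local convergence, we find that $\omega_\delta/N$ converges in probability to
$$\beta_\delta=E\Big[\min\Phi_o-\tfrac12\sum_{v\sim o}\min(m_{o\to v},m_{v\to o})\Big],$$
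where $o$ is the root of $\mathcal K$.

Since $|\omega-\omega_\delta|\le2\delta N$ w.h.p., the limit $\beta=\lim_{\delta\to0}\beta_\delta$ exists and $\omega/N\to\beta$. As $c\downarrow1$, nearly all nodes have degree 3 and nearly all messages equal $1/2$. Hence $\beta\to1-\frac34=\frac14$.

By (2), $\lambda(c)=\beta\,P(\mathrm{Poisson}(\mu)\ge3)\sim(c-1)^3/3$. Decreasing $c_0$ if necessary makes $\lambda(c)$ positive, so the additive error $o(n)$ is a factor $1+o(1)$. □

## 4 Performance of the Greedy Heuristics

Heuristic $A_1$ alternates between pruning to the core and removing a node of highest degree among those with at most one parent. Heuristic $A_2$ also prunes nodes that lie on no loop, and admits nodes with several parents provided no loop enters them through two.

**Theorem 2** *For every fixed $c>1$ there is $\gamma>0$ such that w.h.p. both $A_1$ and $A_2$ return at least $\mathrm{opt}(D)+\gamma n$ nodes, however ties are broken.*

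**Proof:** Let $B$ be the set of nodes of degree less than $k$. The local limit of $G[B]$ has mean offspring $c\,P(\mathrm{Poisson}(c)\le k-3)$, which exceeds 1 for a large constant $k$. Given its degrees, $G[B]$ is uniformly distributed. Its giant component therefore has density equal to the survival probability of this limit [Bollobás and Riordan, 2015, Theorem 1]. Consequently, membership in the giant is determined by bounded neighborhoods up to an arbitrarily small error.

Call a parentless node $v$ *wasteful* if it has exactly $k+2$ children $w_i$, each with no other parent and with exactly $k$ children, all in this giant. This event has positive probability in the limit tree. Hence there are at least $\gamma n$ wasteful nodes w.h.p.

A loop of unchosen nodes survives both kinds of pruning. As long as no node of $B$ has been chosen, each unchosen $w_i$ has all its outgoing arcs on such loops. It is then eligible and has degree at least $k$. Thus every $w_i$ is chosen, and before any node of $B$.

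Until $v$ or some $w_i$ is chosen, $v$ likewise retains degree $k+2$, while each $w_i$ has degree $k+1$. So $v$ is chosen first. Every loop through $v$, however, contains an arc leaving some $w_i$. All wasteful nodes can therefore be dropped from the output together. □

**Theorem 3** *For every $\gamma>0$ there is $c_1>1$ such that, for fixed $1<c<c_1$, heuristic $A_1$ with uniformly random tie-breaking returns w.h.p. at least $(17/16-\gamma)\,\mathrm{opt}(D)$ nodes.*

**Proof:** Call a kernel edge *long* if its path has at least three arcs. Condition on the first arc at each end and on the edges that are not long. Every pairing of the long ends has equally many completions to $G$, so this pairing is uniform. It stays uniform as we expose and delete edges at chosen nodes, prune, and suppress nodes of degree 2, where a merged edge is long if one of its parts was. Only $O(\tau N)$ ends belong to large nodes or to edges that are not long.

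Let $xN$ count the original degree 3 nodes that still have degree 3, and let $jN$ count the junctions among them. Initially $x=1+O(\tau)$ and $j=1/2+O(\tau)$. Removing a node of degree $k$ lowers the sum of $\deg-2$ over the core by at most $2(k-1)$. Hence choosing a switch changes these counts by at most 4, and all choices of originally large nodes together change them by $O(\tau N)$.

Fix a small $\zeta>0$, and consider the steps while $x-j\ge\zeta$. Each step that does not choose an originally large node chooses a uniformly random switch. Up to an error of $O(\tau/\zeta)$ in probability, its neighbors are three distinct, uniformly random nodes among the $xN$, and each drops to degree 2. The expected changes in $xN$ and $jN$ are therefore $-4$ and $-3j/x$, with error $O(\tau/\zeta)$.

By the inequalities of Azuma and Gronwall, as in [Wormald, 1999], the process w.h.p. follows
$$j=\tfrac12x^{3/4},$$
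with an error that vanishes as $\tau\to0$ for fixed $\zeta$. This curve meets $j=x$ at $x=1/16$.

Up to an arbitrarily small multiple of $N$, the heuristic has thus chosen $15N/64$ nodes when $x-j$ reaches $\zeta$. The remaining graph then has cycle rank at least $N/32$, with the same proviso. A junction is ineligible while it has degree 3. Apart from choices of the few remaining switches and large nodes, each later choice therefore lowers the cycle rank by at most 1. The total is at least $17N/64$, up to an arbitrarily small multiple of $N$. Section 3.5 shows that the limit of $\mathrm{opt}(D)/N$ tends to $1/4$ as $c\downarrow1$. □

## 5 Conclusions and Future Work

For an interval of densities above the emergence of the giant component, message passing followed by matching finds asymptotically minimum loop cutsets in random belief networks. The two greedy heuristics lose linearly many nodes at every fixed $c>1$, which multiplies the cost of conditioning by $2^{\Omega(n)}$.

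The main limitation is the range of Theorem 1. Our proof gives a value of $c_0$ very close to 1. It does not reach the average degrees of about 2 and above used in Stillman's experiments, although $A_3$ can be run at any density. We leave open how far its optimality extends, and whether $\mathrm{opt}(D)/n$ converges for every $c$. We also leave open whether the error $o(n)$ can be made bounded, and whether variables with different numbers of values can be handled.
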